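# MULTIDIMENSIONAL INDEPENDENT COMPONENT ANALYSIS USING DIVIDED DIFFERENCES: OPTIMAL RATES FOR SOURCES ON MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately multidimensional independent component analysis can separate sources that lie on unknown $d$-dimensional manifolds. We assume $N$ independent noiseless samples and a well-conditioned mixing matrix. The sources are graphs of $C^\beta$ functions over a cube, $\beta\ge2$, from a compact class containing no products or cylinders, and they carry Lipschitz densities bounded away from zero. If the class contains a Hölder ball, the minimax order of the multidimensional Amari index is $N^{-\beta-1}(\log N)^{1-\lfloor\beta\rfloor}$ for curves, $N^{-(\beta+1)/2}(\log N)^{-1/2}$ for surfaces, and $N^{-\beta/d-1/2}$ for $d\ge3$. The upper and lower bounds agree up to constants. All three rates are faster than $N^{-1/2}$, and faster than the rate at which the manifolds themselves can be recovered.

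## 1. INTRODUCTION

*Multidimensional independent component analysis (MICA)* [4] recovers independent groups of signals from a mixture $\mathbf X=\mathbf{AS}$. Theis [12] proved a uniqueness theorem for groups of equal size, derived an algorithm from Hessians of the logarithmic characteristic function, and measured its error by a block version of Amari's index. His test sources have the form $(Z,e^Z)$ and $(Z,(Z+\frac12)^2)$. Such a source has no density in the plane, because it lives on a curve. The algorithm works with sample means and does not use this fact.

We ask how small the index can be made for sources of this kind when the curves are unknown. Crosstalk of size $\varepsilon$ thickens a curve by $\varepsilon$, and a divided difference over neighbouring samples detects the thickening without knowledge of the curve. We show that a suitably weighted use of such differences is optimal, for manifolds of every dimension, in the model of section 2. For curves, the accuracy is decided by a bounded number of exceptionally tight clusters of samples. For $d\ge3$ it is decided by typical samples. For surfaces, logarithmically many scales contribute equally.

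Existing accuracy theory, for ICA [2, 5] and for second-order MICA [9], concerns regular models with rate $N^{-1/2}$. In scalar ICA, the endpoints of the support have been exploited by Pham [10]. Uniqueness for irreducible groups is due to Gutch and Theis [6], and product manifolds are factorized by spectral methods in [14]. We know of no earlier minimax rate for MICA with sources on manifolds.

Some of our tools have a history in other problems. Differencing out a smooth nuisance function is standard in partially linear regression [13], and close pairs of design points are used for variance estimation in [11]. The exponent $\beta/d+1/2$ is that of optimal Monte Carlo integration [3, 8]. For integration it is the optimal exponent in every dimension, whereas here it is surpassed for $d=1$ and improved by a logarithmic factor for $d=2$.

## 2. MULTIDIMENSIONAL ICA ON MANIFOLDS

Fix integers $n\ge2$ and $m>d\ge1$, and real numbers $\beta\ge2$ and $L>1$. The $m\times m$ blocks of $\mathbf C\in\mathrm{Gl}(mn)$ are denoted by $\mathbf C_{kl}$. Let $\Pi$ be the group of invertible matrices with exactly one non-zero block in each block row, and let
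$$\mathcal A_L:=\{\mathbf A\in \mathrm{Gl}(mn):\|\mathbf A\|,\|\mathbf A^{-1}\|\le L\}.$$
If a vector or matrix $b$ has $m$ rows, then $b'$ denotes the first $d$ rows and $b''$ the others.

Put $Q:=[0,1]^d$ and $Q_\tau:=[\tau,1-\tau]^d$. The Hölder norm $\|f\|_\beta$ bounds the derivatives up to order $\ell:=\lceil\beta\rceil-1$ and the $(\beta-\ell)$-Hölder constant of those of order $\ell$. The graph of $f:Q\to\mathbb R^{m-d}$ is denoted by $M_f$. A projection $P$ *splits* a set $M$ if $Px+(I-P)y\in M$ for all $x,y\in M$.

**Definition 2.1.** *A function $f$ is* regular *if*

*(a) no projection other than $0$ and $I$ splits $M_f$, and*

*(b) no non-zero vector is tangent to $M_f$ everywhere, that is, $b''-Df(z)b'\equiv0$ implies $b=0$.*

Thus $M_f$ is neither a product nor a piece of a cylinder. By (a), it lies in no affine hyperplane.

Regularity is an open condition in $C^1$. This is clear for (b). For (a), a projection splitting a nearby graph $M$ maps $M-M$ into itself. Such projections are therefore uniformly bounded, and a limit of non-trivial ones would split $M_f$.

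Let $\mathcal F$ be a $C^1$-closed set of regular functions with $\|f\|_\beta\le L$. It is compact in $C^1$. For instance, $\mathcal F$ may be a small closed Hölder ball around any regular $f$ with $\|f\|_\beta<L$. We observe $N$ independent copies of
$$\mathbf X=\mathbf{AS},\qquad \mathbf S=(\mathbf S_1,\dots,\mathbf S_n),\qquad \mathbf S_k=(Z_k,f_k(Z_k)).$$
Here $\mathbf A\in\mathcal A_L$ and $f_k\in\mathcal F$. The $Z_k$ are independent, with $L$-Lipschitz densities $p_k:Q\to[1/L,L]$. All of $\mathbf A$, $f_k$ and $p_k$ are unknown.

Unless stated otherwise, positive constants $c$ and the constants implied by $\lesssim$, $\asymp$ and $O$ depend only on $m,n,d,\beta,L,\mathcal F$. Compactness gives
$$\operatorname{Cov}(\mathbf S_k)\succeq c\,\mathbf I. \tag{1}$$
It also gives $\max_z|b''-Df(z)b'|\gtrsim|b|$. The derivatives $Df$ are uniformly Lipschitz. We may therefore fix $\tau>0$ and a partition of $Q_{2\tau}$ into congruent cubes $Q^1,\dots,Q^{n_0}$ such that, for every $f\in\mathcal F$ and every $b$, some cube $Q^t$ satisfies
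$$|b''-Df(x)b'|\ge c|b|\qquad\text{for all }x\in Q^t. \tag{2}$$
The same holds for matrices $b$, by considering the longest column.

The *multidimensional Amari index* of [12] is
$$E^{(m)}(\mathbf C):=\sum_k\Big(\sum_l\frac{\|\mathbf C_{kl}\|}{\max_j\|\mathbf C_{kj}\|}-1\Big)+\sum_l\Big(\sum_k\frac{\|\mathbf C_{kl}\|}{\max_j\|\mathbf C_{jl}\|}-1\Big).$$
It can be made small by bad scaling, without any separation. We therefore require estimators $\tilde{\mathbf A}$, which may be randomized, to take values in $\mathcal A_{2L}$. For $\mathbf C\in\mathcal A_{2L^2}$ we have
$$E^{(m)}(\mathbf C)\asymp\operatorname{dist}(\mathbf C,\Pi) \tag{3}$$
whenever either side is small. Indeed, if the index is small, deleting all but the largest block of each row changes $\mathbf C$ by $O(E^{(m)}(\mathbf C))$ and leaves an invertible matrix, which lies in $\Pi$. The converse is immediate.

## 3. ATTAINABLE ACCURACY

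Let $R_N(\alpha)$ be the infimum of all $r$ for which some estimator satisfies
$$\mathbb P\big(E^{(m)}(\tilde{\mathbf A}^{-1}\mathbf A)>r\big)\le\alpha$$
for every choice of the unknown parameters.

### 3.1 The minimax rate

**Theorem 3.1.** *In the model of section 2, let $0<\alpha<1/2$ and*
$$r_N:=\begin{cases}N^{-\beta-1}(\log N)^{1-\lfloor\beta\rfloor},&d=1,\\ N^{-(\beta+1)/2}(\log N)^{-1/2},&d=2,\\ N^{-\beta/d-1/2},&d\ge3.\end{cases}$$
*Then the following hold for all large $N$, with constants that may also depend on $\alpha$.*

*(i) $R_N(\alpha)\lesssim r_N$.*

*(ii) If $\mathcal F$ contains a $\|\cdot\|_\beta$-ball of positive radius, then $R_N(\alpha)\gtrsim r_N$.*

The lower bound persists if the densities and all graphs but one are known, and $\mathbf A$ is known to be one of two given matrices. It holds in every Hölder neighbourhood of every regular source, so it is not caused by a few exceptional shapes.

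For comparison, suppose that $\mathbf A$ is known and $\beta$ is an integer. Then the optimal uniform error in recovering a graph from the samples is of order $(\log N/N)^{\beta/d}$, see [8] and, for general manifolds, [1]. The rate $r_N$ is smaller by a factor of at least $\sqrt N$.

We prove (ii) now. Part (i) is proved by the algorithm of section 4. Throughout,
$$h:=N^{-1/d},\qquad K:=\lfloor\beta\rfloor\ge2.$$

### 3.2 Proof of the lower bound

We hide the crosstalk in a random perturbation of one graph. Fix $\gamma\in(\beta-K,1)$ and a smooth function $\chi$ that equals $1$ on $Q$ and is supported in $[-1,2]^d$. For each dyadic cube $\Delta\subset Q$ with side $b\le h$ and lower corner $z_\Delta$, and each multi-index $|\nu|\le K$, put
$$\psi_{\Delta,\nu}(z):=h^\beta\Big(\frac bh\Big)^{K+\gamma}\Big(\frac{z-z_\Delta}{b}\Big)^\nu\chi\Big(\frac{z-z_\Delta}{b}\Big).$$
Write $\Psi\xi:=\sum\xi_{\Delta,\nu}\psi_{\Delta,\nu}$. The supports at a given scale have bounded overlap, so
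$$\|\Psi\xi\|_\beta\lesssim\|\xi\|_\infty\sum_{b\le h}(b/h)^{K+\gamma-\beta}\lesssim\|\xi\|_\infty. \tag{4}$$

**Lemma 3.2.** *Let $z_1,\dots,z_N$ be independent points of $Q$ with density at most $L$. There are finitely supported sequences $t^{(i)}$, depending only on these points, such that $\Psi t^{(i)}(z_j)=\delta_{ij}$ and*
$$V:=\sum_i\|t^{(i)}\|_2^2=O_{\mathbb P}(r_N^{-2}).$$

*Proof.* Fix $i$ and move the origin to $z_i$. Let $x_1,x_2,\dots$ be the other points in order of increasing norm. Put
$$a:=\min(|x_{K+1}|,h),\qquad u_j:=\min(|x_j|/h,1).$$
Choose a dyadic cube $\Delta\ni z_i$ with side $b\asymp a$ and $b\le a/(4\sqrt d)$. The function
$$\chi\Big(\frac{z-z_\Delta}{b}\Big)\prod_{j:\,|x_j|<a}\Big(1-\frac{\langle z,x_j\rangle}{|x_j|^2}\Big) \tag{5}$$
equals $1$ at $z_i$ and vanishes at all other points. The product has at most $K$ factors. In the variable $(z-z_\Delta)/b$, the $j$-th factor has coefficients $O(a/|x_j|)$. Hence (5) has the form $\Psi t^{(i)}$, with
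$$\|t^{(i)}\|_2\lesssim h^{-\beta}T_i,\qquad T_i:=u_{K+1}^{-\gamma}\prod_{j\le K}u_j^{-1}.$$

Let $k$ be the number of other points within distance $h$, capped at $K+1$. For each value of $k$, the positions $x_1/h,\dots,x_k/h$ have a subprobability density bounded by $(NLh^d)^k=L^k$. We may thus bound expectations by Lebesgue integrals over the unit ball.

*Case $d\ge3$.* The function $|x|^{-2}$ is locally integrable, so $\mathbb E T_i^2\lesssim1$. Therefore $\mathbb EV\lesssim Nh^{-2\beta}=r_N^{-2}$.

*Case $d=2$.* With probability tending to one, all distances between points exceed $N^{-2}$. We restrict all expectations to this event. The case $k\le1$ contributes $O(\log N)$ to $\mathbb ET_i^2$.

For $k\ge2$ we improve (5). Let $\varphi$ be the angle between $x_1$ and $x_2$. The line through these two points has distance at least $|x_1||\sin\varphi|/2$ from the origin. We may replace the first two factors in (5) by the affine function that vanishes on this line and equals $1$ at the origin. Using the better of the two choices, we can multiply $T_i$ by
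$$\min\Big(1,\frac{u_2}{u_{K+1}|\sin\varphi|}\Big).$$
The square of this factor has integral $O(u_2/u_{K+1})$ over $\varphi$. The contribution of $k=K+1$ to the improved second moment is therefore at most a constant times
$$\int_{N^{-2}<u_1<\dots<u_{K+1}<1}\frac{u_2}{u_{K+1}}\,\frac{du_1}{u_1}\cdots\frac{du_K}{u_K}\;u_{K+1}^{1-2\gamma}\,du_{K+1}.$$
Integration in $u_1$ gives $O(\log N)$. Integration in $u_2,\dots,u_K$, in this order, gives at most $1$. The last integral converges because $\gamma<1$. For $2\le k\le K$ the same computation applies with $u_{K+1}=1$ and fewer variables. Hence $V=O_{\mathbb P}(Nh^{-2\beta}\log N)$.

*Case $d=1$.* For $1\le k\le K$, the set $\{u\in(0,1)^k:u_1\cdots u_k<v\}$ has volume $O(v(1+\log_+(1/v))^{K-1})$. Since $u^{-\gamma}$ is integrable on $(0,1)$, this gives
$$\mathbb P(T_i>\lambda)\lesssim\lambda^{-1}(\log\lambda)^{K-1}\qquad(\lambda\ge2).$$
Put $\lambda_0:=\Lambda N(\log N)^{K-1}$ with $\Lambda\ge1$ fixed. For large $N$,
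$$\mathbb P(\max_iT_i>\lambda_0)\lesssim\frac1\Lambda,\qquad \mathbb E\sum_iT_i^2\,1_{\{T_i\le\lambda_0\}}\lesssim\frac{\lambda_0^2}{\Lambda}.$$
Hence $V=O_{\mathbb P}(h^{-2\beta}N^2(\log N)^{2K-2})$, as claimed. □

*Proof of theorem 3.1(ii).* Fix the densities, and let $f_0$ be the centre of a ball contained in $\mathcal F$. Put $f_k:=f_0$ for $k\ge2$. Let $s$ be the first coordinate of $\mathbf S_2$, and let $\mu:=\mathbb Es$. Let the $\xi_{\Delta,\nu}$ be independent with density $\cos^2(\pi\xi/2)$ on $[-1,1]$, and put $F:=\kappa\Psi\xi$. We compare two hypotheses.

- $H_0$: the mixing matrix is $\mathbf A_0:=\mathbf I$, and $f_1$ is $f_0$ with $F$ added to its last coordinate.
- $H_1$: the mixing matrix $\mathbf A_1$ adds $\varepsilon s$ to the last coordinate of $\mathbf S_1$, and $f_1$ is $f_0$ with $F-\varepsilon\mu$ added to its last coordinate.

By (4), both are mixtures of distributions in the model if the constant $\kappa>0$ and $\varepsilon$ are small.

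The observations consist of the samples $z_i$ of $Z_1$, the samples of $\mathbf S_2,\dots,\mathbf S_n$, and the numbers
$$F(z_i)\ \text{ under }H_0,\qquad F(z_i)+\varepsilon(s_i-\mu)\ \text{ under }H_1.$$
Only these last numbers differ in law. Given the other observations, passing from $H_0$ to $H_1$ amounts to shifting $\xi$ by
$$t:=\frac\varepsilon\kappa\sum_i(s_i-\mu)\,t^{(i)}.$$
The square root of the density of $\xi_{\Delta,\nu}$ has a square integrable derivative. Squared Hellinger distances are subadditive over products, so the shift changes the law of $\xi$ by $O(\|t\|_2)$ in total variation.

The $s_i-\mu$ are independent, centred, bounded and independent of the $z_j$. Hence $\mathbb E(\|t\|_2^2\mid z_1,\dots,z_N)\lesssim\varepsilon^2V$, and
$$\mathrm{TV}(H_0,H_1)\le\mathbb E\min\big(1,O(\varepsilon V^{1/2})\big).$$
By lemma 3.2, this is smaller than $1-2\alpha$ for $\varepsilon=c_\alpha r_N$ with $c_\alpha>0$ small.

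Suppose that an estimator has index at most $r$ with probability at least $1-\alpha$ throughout the model. Then for some data both $E^{(m)}(\tilde{\mathbf A}^{-1}\mathbf A_0)\le r$ and $E^{(m)}(\tilde{\mathbf A}^{-1}\mathbf A_1)\le r$. If $r$ is small, (3) shows that
$$\mathbf A_1=(\tilde{\mathbf A}^{-1}\mathbf A_0)^{-1}\,\tilde{\mathbf A}^{-1}\mathbf A_1$$
lies within $O(r)$ of $\Pi$. Its distance from $\Pi$ is $\varepsilon$, so $r\gtrsim\varepsilon$. □

## 4. AN MICA ALGORITHM USING DIVIDED DIFFERENCES

The algorithm first fits the support of the data roughly. It then removes the remaining crosstalk by a fixed number of linear regressions on divided differences.

### 4.1 An initial estimate

For $\mathbf f=(f_1,\dots,f_n)$ write $M_{\mathbf f}:=M_{f_1}\times\dots\times M_{f_n}$. Let $d_H$ denote the Hausdorff distance.

**Lemma 4.1.** *If $\mathbf f,\hat{\mathbf f}\in\mathcal F^n$, $\mathbf C\in\mathrm{Gl}(mn)$ and $\mathbf CM_{\mathbf f}=M_{\hat{\mathbf f}}$, then $\mathbf C\in\Pi$.*

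*Proof.* Let $P_k$ be the coordinate projection onto block $k$, and put $\tilde P_k:=\mathbf CP_k\mathbf C^{-1}$. All these projections split $M:=M_{\hat{\mathbf f}}$. The convex hull of $M-M$ is the unit ball of a norm, and each of the projections satisfies $\|x\|=\max(\|Px\|,\|x-Px\|)$ in this norm. Any two projections with this property commute [7, Theorem I.1.10].

Thus $\tilde P_j$ restricts to a projection of block $k$, and the restriction splits $M_{\hat f_k}$. By regularity it is $0$ or $I$. Comparing ranks, we find that the $\tilde P_j$ are a permutation of the $P_k$. □

**Lemma 4.2.** *Let $\mathbf f,\hat{\mathbf f}\in\mathcal F^n$ and $\mathbf C\in\mathcal A_{2L^2}$ satisfy $d_H(\mathbf CM_{\mathbf f},M_{\hat{\mathbf f}})\le\rho$, where $\rho$ is below a sufficiently small constant. After relabelling the sources, the following hold.*

*(i) $\|\mathbf C_{kl}\|\lesssim\rho$ for $k\ne l$.*

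*(ii) The part of $\mathbf C_{kk}M_{f_k}$ above $Q_\tau$ is the graph of a function $g_k$ with $\|g_k\|_\beta\lesssim1$ and $\|Dg_k-D\hat f_k\|_\infty\lesssim\rho^{1/2}$.*

*(iii) On $Q_\tau$, the vector $(\mathbf C_{kk}\mathbf S_k)'$ has a density that is $\asymp1$ and has Lipschitz constant $O(1)$.*

*Proof.* It suffices to show that every sequence of such data with $\rho\to0$ has a subsequence along which the claims hold with bounded constants. By compactness, assume that $\mathbf C$ converges and that $\mathbf f,\hat{\mathbf f}$ converge in $C^1$. By lemma 4.1, the limit of $\mathbf C$ is block-diagonal after relabelling.

Put $\phi(z):=(\mathbf C_{kk}(z,f_k(z)))'$. Its limit $\phi_*$ is a bi-Lipschitz bijection of $Q$, since the limit of $\mathbf C_{kk}$ maps one limiting graph onto the other. As $\phi\to\phi_*$ in $C^1$, the maps $\phi$ are eventually uniformly bi-Lipschitz. Their images contain $Q_\tau$, because for $x\in Q_\tau$ the map $z\mapsto\phi_*^{-1}(x-(\phi-\phi_*)(z))$ is a contraction of $Q$.

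By the inverse function theorem, $\phi^{-1}$ has bounded $C^\beta$ norm on $Q_\tau$. This gives $g_k$ and the bound on $\|g_k\|_\beta$. The density in (iii) is $(p_k\circ\phi^{-1})\,|\det D(\phi^{-1})|$, and it is Lipschitz because $\beta\ge2$.

Let $\mathbf B:=(\mathbf C_{kl})_{l\ne k}$, which tends to zero. For $x\in Q_\tau$ and $s\in\prod_{l\ne k}M_{f_l}$, the point $(x,g_k(x))+\mathbf Bs$ lies within $\rho$ of $M_{\hat f_k}$. Taylor's formula gives
$$g_k(x)-\hat f_k(x)+\big(\mathbf B''-D\hat f_k(x)\mathbf B'\big)s=O(\rho+\|\mathbf B\|^2). \tag{6}$$
Subtract (6) for two values of $s$, and maximize over these values and over $x$. By (1) and (2) we obtain $\|\mathbf B\|\lesssim\rho+\|\mathbf B\|^2$, which proves (i).

Now (6) yields $\|g_k-\hat f_k\|_\infty\lesssim\rho$. Both functions have uniformly Lipschitz derivatives, so $\|Dg_k-D\hat f_k\|_\infty\lesssim\rho^{1/2}$. □

From now on put $\rho:=N^{-1/(2nd)}$. Note that $h\le\rho$, and that $r_N=o(\rho)$.

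Using half of the samples, choose $(\hat{\mathbf A},\hat{\mathbf f})$ from a finite $\rho$-net of $\mathcal A_L\times\mathcal F^n$ so as to minimize the Hausdorff distance between $\hat{\mathbf A}M_{\hat{\mathbf f}}$ and these samples. A cube of side $\asymp\rho$ in $Q^n$ has probability $\gtrsim N^{-1/2}$. So with probability tending to one, uniformly in the model, every cube of a grid of this size contains a sample of $(Z_1,\dots,Z_n)$. Then
$$d_H\big(\hat{\mathbf A}^{-1}\mathbf AM_{\mathbf f},M_{\hat{\mathbf f}}\big)\lesssim\rho. \tag{7}$$
We condition on these samples, assume (7), and label the sources as in lemma 4.2.

### 4.2 Selecting the differences

A *stencil* $G$ of *accuracy* $\sigma_G$ is a set of points $x_i$ in one of the cubes $Q^t$, of diameter $O(h)$, together with weights $w_i$. We require that one weight equals $1$ and that, for all $g$,
$$\sum_iw_i=0,\qquad\sum_i|w_i|\lesssim1,\qquad\Big|\sum_iw_ig(x_i)\Big|\lesssim\sigma_G\|g\|_\beta .$$
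For a family of stencils put $\omega_G:=\sigma_G^{-2}$ and $\omega:=\sum_G\omega_G$.

**Lemma 4.3.** *Fix $J\in\mathbb N$ and $\eta>0$, and consider a Poisson process on $Q_{2\tau}$ with intensity $\asymp N$. For large $N$, with probability at least $1-\eta$, one can select disjoint stencils from its points such that*

- *$\sigma_G\le h^\beta$ and $\omega_G\le\omega/J$ for all $G$,*
- *the $\omega_G$ sum to $\omega/n_0$ in each cube $Q^t$, and*
- *$\omega^{-1/2}=O_{J,\eta}(r_N)$.*

*Proof.* Place $\asymp N$ disjoint cubical cells of side $h$ in each $Q^t$. The point configurations in different cells are independent.

*Case $d\ge2$.* Let $D$ be the dimension of the space of polynomials of degree at most $\ell$. In the unit cube fix $D+1$ small disjoint balls. Choose the first $D$ so that interpolation at one point from each is always possible, with uniformly bounded Lagrange polynomials. Let the last ball have radius $2\kappa$. Rescale these balls into every cell.

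A cell has *type* $j\ge0$ if it contains exactly one point in each of the first $D$ balls, two points $x,\tilde x$ in the last ball with
$$2^{-j-1}\kappa h<|x-\tilde x|\le2^{-j}\kappa h,$$
and no other points. The types are mutually exclusive, and type $j$ has probability $\gtrsim2^{-jd}$.

Let $\mathcal Ig$ interpolate $g$ at the first $D$ points. We use the functional
$$g\mapsto(g-\mathcal Ig)(x)-(g-\mathcal Ig)(\tilde x).$$
It annihilates polynomials of degree at most $\ell$. On the cell, the Taylor remainder of $g$ is $O(h^\beta\|g\|_\beta)$, and its gradient is $O(h^{\beta-1}\|g\|_\beta)$. The gradient of the interpolant of the remainder obeys the same bound. So the functional defines a stencil of accuracy $2^{-j}h^\beta$.

Put $j_N:=0$ for $d\ge3$ and $j_N:=\lfloor\frac14\log_2N\rfloor$ for $d=2$. By Chernoff's bound, with probability tending to one, each $Q^t$ contains at least $\lfloor cN2^{-jd}\rfloor$ cells of type $j$ for every $j\le j_N$. Select exactly this many. Then
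$$\omega\asymp(j_N+1)Nh^{-2\beta}\asymp r_N^{-2},\qquad\max_G\omega_G/\omega\lesssim N^{-1/2}.$$

*Case $d=1$.* Let $j_1>\dots>j_K>j_{K+1}=1$ be integers. A cell has *type* $(j_1,\dots,j_K)$ if it contains exactly $K+2$ points $x_0<\dots<x_{K+1}$, the point $x_0$ lies in its left half, and
$$4^{-j_i}h\le x_i-x_0<2\cdot4^{-j_i}h\qquad(1\le i\le K+1).$$
Again the types are mutually exclusive. A type with $j_1+\dots+j_K=j$ has probability $\asymp4^{-j}$, and for large $j$ there are $\asymp j^{K-1}$ such types.

Given a constant $\lambda$, let $j$ be the largest integer with $N4^{-j}j^{K-1}\ge\lambda$. For large $N$,
$$4^{-j}\asymp\frac{\lambda}{N(\log N)^{K-1}}.$$
The expected number of cells in $Q^t$ whose type has sum $j$ is $\gtrsim\lambda$. If $\lambda$ is large in terms of $J$ and $\eta$, then with probability at least $1-\eta$ each $Q^t$ contains $J$ such cells. Select exactly $J$ in each.

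In these cells, take the divided difference $g[x_0,\dots,x_{K+1}]$ and normalize it so that $w_0=1$:
$$w_i=\prod_{k\ne0}(x_0-x_k)\Big/\prod_{k\ne i}(x_i-x_k).$$
For $k\ne0,i$ we have $|x_i-x_k|\ge(x_k-x_0)/2$, so $|w_i|\le2^K$. Moreover,
$$\big|g[x_1,\dots,x_{K+1}]-g[x_0,\dots,x_K]\big|\lesssim h^{\beta-K}\|g\|_\beta .$$
For non-integer $\beta$ this is the Hölder continuity of $g^{(K)}$. For integer $\beta$ both terms are bounded. The recursion for divided differences now gives
$$\Big|\sum_iw_ig(x_i)\Big|\lesssim h^{\beta-K}\|g\|_\beta\prod_{i=1}^K(x_i-x_0)\lesssim4^{-j}h^\beta\|g\|_\beta .$$
So all selected stencils have accuracy $4^{-j}h^\beta\asymp\lambda r_N$. □

### 4.3 Removing the crosstalk

**Lemma 4.4.** *Assume (7). Let $\mathbf W$ be a given matrix with $\|\mathbf W-\hat{\mathbf A}^{-1}\|\lesssim\rho$, and let the off-diagonal blocks of $\mathbf{WA}$ have norm at most $\delta\lesssim\rho$. Fix $\eta>0$, and let $N$ be large. From a Poisson number of fresh samples, with mean $\asymp N$, one can compute a matrix $\mathbf W^+$ with the following property. With probability at least $1-3n\eta$, we have $\|\mathbf W^+-\mathbf W\|\lesssim\rho$, and the off-diagonal blocks of $\mathbf W^+\mathbf A$ are*
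$$O(\delta\rho^{1/2})+O_\eta(r_N).$$

*Proof.* By (7), lemma 4.2 applies to $\mathbf C:=\mathbf{WA}$ with $O(\rho)$ in place of $\rho$. Put $\mathbf Y:=\mathbf{WX}$, fix $k$, and define
$$\mathbf U:=(\mathbf C_{ll}\mathbf S_l)_{l\ne k},\qquad\mathbf B:=(\mathbf C_{kl}\mathbf C_{ll}^{-1})_{l\ne k}.$$
Then $\|\mathbf B\|\lesssim\delta$, the vector $\mathbf U$ is independent of $\mathbf S_k$, and
$$\mathbf Y_k=\mathbf C_{kk}\mathbf S_k+\mathbf{BU},\qquad\mathbf Y_{-k}:=(\mathbf Y_l)_{l\ne k}=\mathbf U+O(\delta).$$
We will estimate $\mathbf B$.

Write $x:=\mathbf Y_k'$ and $y:=\mathbf Y_k''$. If $x\in Q_{2\tau}$, then $x-\mathbf B'\mathbf U\in Q_\tau$, and so
$$y=g_k(x-\mathbf B'\mathbf U)+\mathbf B''\mathbf U=g_k(x)+\big(\mathbf B''-Dg_k(x)\mathbf B'\big)\mathbf U+O(\delta^2). \tag{8}$$
Let $q$ be the density from lemma 4.2(iii). On $Q_{2\tau}$, the variable $x$ has density $\mathbb E\,q(x-\mathbf B'\mathbf U)\asymp1$. The conditional law of $\mathbf U$ given $x$, relative to the law of $\mathbf U$, has density
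$$\frac{q(x-\mathbf B'u)}{\mathbb E\,q(x-\mathbf B'\mathbf U)}=1+O(\delta).$$

Condition on all sample values $x_i$, and select stencils from those in $Q_{2\tau}$ by lemma 4.3. The corresponding $\mathbf U_i$ remain independent and bounded. Their means are $\mathbb E\mathbf U+O(\delta)$, and by (1) their covariances are $\succeq c\mathbf I$. Therefore the vectors $u_G:=\sum_{i\in G}w_i\mathbf U_i$ are independent and bounded, and
$$\mathbb Eu_G=O(\delta),\qquad\mathbb Eu_Gu_G^\top\succeq c\mathbf I. \tag{9}$$
The first relation uses $\sum w_i=0$, and the second uses the weight that equals $1$.

Choose a point $x_G$ of each stencil. Define the observable quantities
$$y_G:=\sum_{i\in G}w_iy_i,\qquad\Lambda_G(\mathbf H):=\big(\mathbf H''-D\hat f_k(x_G)\mathbf H'\big)\sum_{i\in G}w_i\mathbf Y_{-k,i},$$
where $\Lambda_G$ is a linear map on matrices $\mathbf H$ of the size of $\mathbf B$. By (8) and lemma 4.2(ii),
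$$y_G=\Lambda_G(\mathbf B)+e_G+O(\delta\rho^{1/2}),\qquad e_G:=\sum_{i\in G}w_ig_k(x_i)=O(\sigma_G).$$
The $e_G$ are fixed by the conditioning. Let $\hat{\mathbf B}$ minimize
$$\sum_G\omega_G\,|y_G-\Lambda_G(\mathbf H)|^2$$
over $\mathbf H$. With $\Gamma:=\omega^{-1}\sum_G\omega_G\Lambda_G^*\Lambda_G$, the normal equations read
$$\Gamma(\hat{\mathbf B}-\mathbf B)=\omega^{-1}\sum_G\omega_G\Lambda_G^*e_G+O(\delta\rho^{1/2}). \tag{10}$$

Define $\Lambda_G^0$ like $\Lambda_G$, but with $\mathbf U_i$ in place of $\mathbf Y_{-k,i}$, and let $\Gamma^0$ be the corresponding matrix. Then $\Lambda_G=\Lambda_G^0+O(\delta)$. Each cube $Q^t$ carries the same total weight, so (2) and (9) give $\mathbb E\Gamma^0\succeq c\mathbf I$. The entries of $\Gamma^0$ have variance $\lesssim\sum_G(\omega_G/\omega)^2\le1/J$. For $J$ large in terms of $\eta$, it follows that $\|\Gamma^{-1}\|\lesssim1$ with probability at least $1-\eta$.

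On the right of (10), replacing $\Lambda_G$ by $\Lambda_G^0$ costs $O(\delta h^\beta)$. By (9), the resulting sum has mean $O(\delta h^\beta)$. Its entries have variance
$$\lesssim\omega^{-2}\sum_G\omega_G^2\sigma_G^2=\omega^{-1}.$$
Chebyshev's inequality now shows that, with probability at least $1-3\eta$ in all,
$$\|\hat{\mathbf B}-\mathbf B\|=O(\delta\rho^{1/2})+O_\eta(r_N).$$

Do this for every $k$. Collect the block rows $\mathbf B$ and $\hat{\mathbf B}$ in matrices $\mathcal B$ and $\hat{\mathcal B}$ with zero diagonal blocks, and put $\mathbf W^+:=(\mathbf I-\hat{\mathcal B})\mathbf W$. If $\mathbf D$ is the block-diagonal part of $\mathbf C$, then $\mathbf C=(\mathbf I+\mathcal B)\mathbf D$, and hence
$$\mathbf W^+\mathbf A=\big(\mathbf I+(\mathcal B-\hat{\mathcal B})-\hat{\mathcal B}\mathcal B\big)\mathbf D.$$
Since $\|\hat{\mathcal B}\|\lesssim\rho$ and $\|\mathcal B\|\lesssim\delta$, both claims follow. □

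*Proof of theorem 3.1(i).* Start with $\mathbf W:=\hat{\mathbf A}^{-1}$, for which $\delta\lesssim\rho$ by lemma 4.2. Apply lemma 4.4 successively
$$n_1:=\lceil4nd(\beta+2)\rceil$$
times, with $\eta:=\alpha/(4nn_1)$. In each round use a Poisson number of fresh samples with mean $N/(4n_1)$. With probability tending to one, the second half of the data suffices for this.

The number of rounds does not depend on $N$, so the hypotheses of the lemma persist. The total failure probability is at most $3\alpha/4+o(1)$. On success, the off-diagonal blocks of the final $\mathbf{WA}$ are
$$O_\alpha\big(r_N+\rho^{n_1/2}\big)=O_\alpha\big(r_N+N^{-\beta-2}\big)=O_\alpha(r_N).$$
Moreover, $\mathbf W^{-1}\in\mathcal A_{2L}$ because $\mathbf W=\hat{\mathbf A}^{-1}+O(\rho)$. Output $\tilde{\mathbf A}:=\mathbf W^{-1}$ if the construction can be completed and this matrix lies in $\mathcal A_{2L}$, and output $\mathbf I$ otherwise. The claim follows from (3). □

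## 5. EXAMPLES

*Curves.* For $d=1$, regularity just means that the curve lies in no affine hyperplane. Condition (b) is then clear. Condition (a) holds because an arc is not a product of two connected sets that each have more than one point.

The two curves used in [12] are therefore regular, and they are smooth of every order. Suppose that their parameters are sampled independently as in section 2, rather than by the deterministic signals of [12]. Then for every $\beta\ge2$, theorem 3.1 gives an estimator whose index is $O(N^{-\beta-1})$ with any prescribed probability below one.

*Hypersurfaces.* For $m=d+1$, a $C^2$ graph is regular as soon as its Gauss curvature is non-zero somewhere. Its normals then fill an open set of directions, which gives (b). If $P$ splits the graph, then $y\mapsto Py+(I-P)x$ maps the graph into itself and fixes $x$. So $P$ preserves the tangent hyperplane at every interior point $x$. Every such normal is thus an eigenvector of $P^\top$, and $P$ is $0$ or $I$.

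*Bounded curvature.* For $\beta=2$, theorem 3.1 gives the following rates.

| dimension $d$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|
| optimal index | $N^{-3}/\log N$ | $N^{-3/2}/\sqrt{\log N}$ | $N^{-7/6}$ | $N^{-1}$ |

## 6. CONCLUSION

We have found the exact minimax order of the multidimensional Amari index for noiseless mixtures of regular $C^\beta$ graph sources with $\beta\ge2$ and Lipschitz densities bounded away from zero. It is faster than $N^{-1/2}$ for every manifold dimension $d<m$, and its form changes at $d=2$.

The result is statistical. The correction steps are linear regressions, but the initial estimate is an exhaustive search. The procedure also uses the model class and the confidence level $\alpha$. We leave open how to adapt to unknown $d$ and $\beta$, and how the rates deteriorate under small sensor noise.
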